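# Sub-string Matching in Sub-linear Time Without Peeling: A Short Proof for Random Strings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Janakiraman, Vem, Narayanan and Chamberland gave a scheme that locates all $L=O(N^\lambda)$ noisy copies of a query of length $M=\Theta(N^\mu)$ in a random binary string of length $N$, for $\lambda<1-\mu$. Their bounds are $O(N^{1-\mu}\log N)$ stored Fourier samples and $O(\max\{N^{1-\mu}\log^2N,\,N^{\mu+\lambda}\log N\})$ operations per query, with success probability tending to 1. We give a short, self-contained proof of these bounds using a different decoder. Given $\lambda$, it thresholds a constant number of aliased correlations and takes a majority vote. Each copy may contain $\eta M$ errors for any fixed $\eta<1/2$, which includes the original range $\eta\le1/6$. Recovery is exact when the query and the rest of the string are independent and uniform, the copies are disjoint, and their locations and error patterns are chosen independently of the random symbols. For overlapping copies, or errors that depend on the query, the decoder still reports every match and rejects every position whose absolute correlation falls short of the match level by a fixed fraction of $M$.

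## I. Introduction and Problem Statement

A string $\vec x=(x[0],\dots,x[N-1])$ over $\{\pm1\}$ is compressed offline into a sketch. A query $\vec y=(y[0],\dots,y[M-1])$ arrives later, and its occurrences in $\vec x$ must be found from the sketch. A *position* is an integer $m$ with $0\le m\le N-M$, and its *window* is $\{m,\dots,m+M-1\}$. There are two versions of the task.

**Exact Pattern Matching:** Report the positions $m$ with $\vec x[m:m+M-1]=\vec y$.

**Approximate Pattern Matching:** Report the positions $m$ with $d_H(\vec x[m:m+M-1],\vec y)\le K$, where $d_H$ is the Hamming distance and $K=\eta M$. We call these positions *matches*.

The first task is the case $\eta=0$ of the second, and we treat them together. The costs are the number of values in the sketch and the number of operations per query. As in [1], preprocessing is free and complex arithmetic has unit cost.

The input is random in the following sense. Fix any set $\mathcal T$ of $L$ positions, unknown to the algorithm, and let $\mathcal W$ be the union of their windows.

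**Random Background:** The symbols of $\vec y$ and the symbols $x[n]$, $n\notin\mathcal W$, are independent uniform signs. The symbols on $\mathcal W$ are arbitrary signs and may depend on all the others.

**Planted Model:** The background is random, the windows of $\mathcal T$ are disjoint, and
$$x[\tau+j]=b_\tau[j]\,y[j]\qquad(\tau\in\mathcal T,\ 0\le j<M).$$
Each $\vec b_\tau$ is a fixed sign pattern with at most $K$ entries equal to $-1$.

For $L=1$, the planted model says that $\vec x$ is i.i.d. and $\vec y$ is a noisy substring of it. Locations and error patterns drawn independently of the random symbols are covered by conditioning on them.

Matches are peaks of the cross-correlation
$$r[m]=(\vec x\star\vec y)[m]=\sum_{j=0}^{M-1}x[m+j]\,y[j].$$
At a position $m$ we have $r[m]=M-2d_H(\vec x[m:m+M-1],\vec y)$, so $m$ is a match exactly when $r[m]\ge(1-2\eta)M$. The FFT gives all of $\vec r$ in $O(N\log N)$ operations, and the aim is to find the peaks faster.

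Sub-linear expected time on random strings goes back to Boyer and Moore [2] for exact matching and to Chang and Lawler [3] for $O(M/\log M)$ errors. Andoni, Hassanieh, Indyk and Katabi [4] obtained sub-linear time for a constant fraction of errors, without preprocessing. Janakiraman et al. [1] use a precomputed sketch to lower the query time and to find all the matches.

## II. Main Result and Relation to Prior Work

**Theorem 1.** *Fix $0<\mu<1$, $0\le\lambda<1-\mu$, $0\le\eta<1/2$ and $0<\varepsilon\le(1-2\eta)/7$. Let $M=\Theta(N^\mu)$ and $L=O(N^\lambda)$. There is a randomized algorithm, given $N,M,\lambda,\eta,\varepsilon$ and coins independent of the input, that*

- *uses sketches of $\vec x$ and $\vec y$ consisting of $O(N^{1-\mu}\log N)$ samples of their Fourier transforms;*
- *answers a query in $O(\max\{N^{1-\mu}\log^2N,\ N^{\mu+\lambda}\log N\})$ operations in the worst case;*
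- *has each of the following properties with probability $1-O(1/\log N)$:*

  *(a) Under a random background, it reports every match and no position with $|r[m]|\le(1-2\eta-6\varepsilon)M$.*

  *(b) In the planted model, it reports exactly $\mathcal T$, and $\mathcal T$ is the set of all matches.*

For $\eta\le1/6$ this gives the main result of [1], as stated in its abstract and Section II. That paper does not spell out a joint distribution for several matches, but treats the correlation at every non-matching position as noise [1, Eq. (2)]. Under a random background, part (a) gives exact recovery whenever this noise is $o(M)$, even if the copies overlap. Part (b) follows by proving that the noise is this small in the planted model.

The only earlier argument we know for these bounds is that of [1]. It factors $N$ into nearly equal coprime parts and uses $O(\log N)$ shifted branches per stage. It sorts bins into four types and locates isolated peaks through a mutual incoherence bound. It then imports analyses of peeling decoders from Pawar and Ramchandran [5] and from Lee, Pedarsani and Ramchandran [6]. Our proof needs none of these steps. Beyond elementary moment inequalities, it uses Hoeffding's inequality, a count of primes and the FFT.

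The proof also settles a point about parameters. With $N^\alpha$ bins per branch, the bin error bounds in [1] have the form $O(\exp(-cN^{\alpha+\mu-1}))$. They vanish for $\alpha>1-\mu$, whereas the costs there are evaluated at $\alpha=1-\mu$. We put the factor $\log N$ into the number of bins, and the error then vanishes at the stated cost.

The components of our algorithm are known. Hassanieh, Adib, Katabi and Indyk [7] find one correlation peak by folding both signals and searching the bin that stands out. Random shifts and the folding of the query appear in [1], following [5]. Reduction modulo a random prime is familiar from Karp and Rabin [8], and Iwen [9] uses prime moduli in sparse Fourier algorithms. Voting among the members of heavy bins is used by Hassanieh, Indyk, Katabi and Price [10]. Most closely, Fischer, Kirkpatrick and Nakos [11] combine a random prime with a random root of unity to adapt the Count Sketch of Charikar, Chen and Farach-Colton [12] to convolutions. Each of our stages is such a sketch, and Lemma 4 rests on its standard variance calculation.

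Our contribution is the analysis. The usual Count Sketch argument, applied to all of $\vec r$, would call for order $\log N$ stages of our size and exceed the sketch bound. We split $\vec r$ into the part due to the background and the part due to $\mathcal W$. The first is small in every bin at once. The second has so little energy that a stage misjudges a position with polynomially small probability, so a constant number of stages suffices.

This constant is of order $1/(1-\mu-\lambda)$. Thus an upper bound $\lambda$ must be chosen when the sketch is built, whereas [1] chooses its stages from $\mu$ alone. We have not optimized constants, and we make no claim about the peeling decoder itself.

## III. Notations

| Symbol | Meaning |
|---|---|
| $\delta=1-\mu-\lambda$ | Slack in the number of matches |
| $d=\lceil 8/\delta\rceil$ | Number of stages |
| $P=\lceil 32\,\varepsilon^{-2}(N/M)\ln N\rceil$ | Lower bound on the number of bins per stage |
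| $\gamma=(1-2\eta-3\varepsilon)M$ | Threshold for a bin |
| $H=N^\lambda\ln^2N$ | Limit on the number of heavy bins |

Sequences are extended by zero to $\mathbb Z$, so correlations are defined at every integer and are supported in $(-M,N)$. For a sequence $\vec a$ we write $\|\vec a\|^2=\sum_n|a[n]|^2$. The corresponding capital letter denotes its Fourier transform, $A(\xi)=\sum_na[n]\xi^n$ for $|\xi|=1$. Implied constants may depend on the fixed parameters. We take $N$ large enough that $2P\le N$.

## IV. Description of the Algorithm

### A. Folding

Each of the $d$ stages independently draws a uniform prime $p\in[P,2P]$ and an independent uniform $2N$-th root of unity $\omega$. The *fold* of a sequence $\vec a$ in that stage is
$$\tilde a[k]=\sum_{n\equiv k\ (\mathrm{mod}\ p)}a[n]\,\omega^n .$$
Its index $k$ is read modulo $p$ and is called a *bin*. We add a subscript $i$ when the stage matters.

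Folding commutes with correlation. If $\vec c=\vec a\star\vec y$, then
$$\tilde c[k]=\sum_{n-j\equiv k}a[n]\,y[j]\,\omega^{n-j}=\sum_n a[n]\,\omega^n\,\overline{\tilde y[n-k]}. \tag{1}$$

### B. Sketches of $\vec x$ and $\vec y$

Let $\zeta=\exp(-2\pi\sqrt{-1}/p)$. The $p$-point DFT of $\tilde a$ has entries
$$\sum_{k=0}^{p-1}\tilde a[k]\,\zeta^{k\ell}=A(\omega\zeta^\ell),\qquad 0\le \ell<p .$$
For each stage, the sketch of $\vec x$ stores $p$, $\omega$ and the samples $X(\omega\zeta^\ell)$. The sketch of $\vec y$ consists of the samples $Y(\omega\zeta^\ell)$, obtained by folding $\vec y$ and taking one DFT. Since $R=X\overline Y$ on the unit circle, a pointwise product and one inverse DFT give $\tilde r$.

### C. Decoder

**Algorithm 1: Threshold and vote**

1. Compute $\tilde r_1,\dots,\tilde r_d$ from the two sketches.
2. Call bin $k$ of stage $i$ *heavy* if $|\tilde r_i[k]|\ge\gamma$. If there are more than $H$ heavy bins in total, declare failure and stop.
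3. For each heavy bin $k$ of each stage $i$, go through the positions $m\equiv k\pmod{p_i}$. Report $m$ if its bin is heavy in more than $d/2$ stages.

To avoid repetitions, a position is reported only from the first stage in which its bin is heavy.

## V. Performance Analysis

We use two standard facts. First, let $\xi_n$ be independent uniform signs, and let $c_n\in\mathbb C$ and $\sigma>0$ satisfy $\sum|c_n|^2\le\sigma^2$. Then
$$\mathbb P\Big[\,\Big|\sum_n c_n\xi_n\Big|\ge\sigma\sqrt{8\ln N}\,\Big]\le 4N^{-2}. \tag{2}$$
Indeed, for real coefficients Hoeffding's inequality [13] states that $\mathbb P[|\sum c_n\xi_n|\ge t]\le2e^{-t^2/(2\sigma^2)}$. Apply it to the real and imaginary parts with $t=2\sigma\sqrt{\ln N}$.

Second, $\mathbb E\,\omega^h=0$ for $0<|h|<2N$. Hence every fixed sequence $\vec a$ supported in $(-N,N)$ satisfies Parseval's identity
$$\mathbb E_\omega|A(\omega)|^2=\|\vec a\|^2. \tag{3}$$

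Assume a random background. Write $\vec x=\vec u+\vec v$, where $\vec u$ vanishes on $\mathcal W$ and $\vec v$ vanishes off $\mathcal W$. Then
$$\vec r=\vec g+\vec s,\qquad \vec g=\vec u\star\vec y,\qquad \vec s=\vec v\star\vec y .$$
Say that a stage *disturbs* a position $m$ if $|\tilde s[m]-s[m]\omega^m|\ge\varepsilon M$. We bound four error events and then show that the decoder succeeds outside them.

- $\mathcal E_1$, *Background*: $|g[m]|\ge\varepsilon M$ at some position, or $|\tilde g_i[k]|\ge\varepsilon M$ in some bin of some stage.
- $\mathcal E_2$, *Energy*: $\|\vec s\|^2>8LM^2\ln N$.
- $\mathcal E_3$, *Collisions*: some position is disturbed by at least $d/2$ stages.
- $\mathcal E_4$, *Overflow*: $\sum_i\|\tilde s_i\|^2>H(\varepsilon M)^2$.

### A. Background

**Lemma 2.** $\mathbb P[\mathcal E_1]=O(1/P)$.

*Proof.* Fix a stage and its values of $p$ and $\omega$. We have
$$\|\tilde y\|^2=M+2\sum_{j<j',\ j\equiv j'\ (\mathrm{mod}\ p)}y[j]\,y[j']\operatorname{Re}\omega^{j-j'} .$$
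The sum has at most $M^2/(2p)$ terms. They have mean zero, are uncorrelated and are bounded by 1. Thus $\|\tilde y\|^2$ has mean $M$ and variance at most $2M^2/p$. By Chebyshev's inequality, $\|\tilde y\|^2\le2M$ except with probability at most $2/P$.

Condition on such a $\vec y$. By (1), $\tilde g[k]$ is a linear combination of the independent signs $x[n]$, $n\notin\mathcal W$. The squared moduli of its coefficients sum to at most
$$\lceil N/p\rceil\,\|\tilde y\|^2\le\frac{4NM}{P}\le\frac{(\varepsilon M)^2}{8\ln N}.$$
For $g[m]$ the corresponding sum is at most $M\le 4NM/P$. By (2), each of these at most $2N$ quantities reaches $\varepsilon M$ in modulus with probability at most $4N^{-2}$. Summing over the stages gives $\mathbb P[\mathcal E_1]\le d(2/P+8/N)$. ∎

### B. Energy

**Lemma 3.** $\mathbb P[\mathcal E_2]\le8/N$.

*Proof.* By (2), except with probability at most $8/N$, we have $|Y(\omega)|^2\le8M\ln N$ at all $2N$-th roots of unity. In that case, (3) and $S=V\overline Y$ give
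$$\|\vec s\|^2=\mathbb E_\omega\big[|V(\omega)|^2|Y(\omega)|^2\big]\le 8M\ln N\,\|\vec v\|^2\le8LM^2\ln N .$$
The last step uses $\|\vec v\|^2=|\mathcal W|\le LM$, which holds however $\vec v$ depends on $\vec y$. ∎

### C. Collisions and Overflow

**Lemma 4.** *For every input outside $\mathcal E_2$, over the coins of the algorithm, $\mathbb P[\mathcal E_3]=O(1/N)$ and $\mathbb P[\mathcal E_4]=O(1/\log N)$.*

*Proof.* Fix a position $m$. For $n\ne m$ in the support of $\vec s$ we have $0<|n-m|<N$, so $n-m$ has at most $\log_2N$ prime divisors. By the prime number theorem, $[P,2P]$ contains $\Omega(P/\log P)$ primes. Hence $p$ divides $n-m$ with probability $O(\log^2N/P)$. Applying (3) for each $p$ and then averaging over $p$,
$$\mathbb E\,\big|\tilde s[m]-s[m]\omega^m\big|^2=\sum_{n\ne m}s[n]^2\;\mathbb P[\,p\mid n-m\,]=O\!\left(\frac{LM^2\log^3N}{P}\right).$$
By Markov's inequality, a stage disturbs $m$ with probability $O(N^{-\delta}\log^2N)$, which is at most $N^{-\delta/2}$ for large $N$. The stages are independent, so at least $d/2$ of them disturb $m$ with probability at most
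$$2^dN^{-\delta d/4}\le2^dN^{-2}.$$
A union bound over the positions proves the first claim.

Applying (3) to each bin gives $\mathbb E\|\tilde s_i\|^2=\|\vec s\|^2$. Markov's inequality then gives
$$\mathbb P[\mathcal E_4]\le\frac{8dL\ln N}{\varepsilon^2H}=O(1/\log N). \qquad\blacksquare$$

### D. Overall Probability of Error

*Proof of Theorem 1(a) and (b).* By Lemmas 2–4, none of the four events occurs with probability $1-O(1/\log N)$. Suppose that none occurs.

Since $\gamma\ge4\varepsilon M$ and $|\tilde g_i[k]|<\varepsilon M$, every heavy bin has $|\tilde s_i[k]|\ge\varepsilon M$. Outside $\mathcal E_4$ there are at most $H$ such bins, so the decoder does not stop in Step 2.

If a stage does not disturb the position $m$, then
$$\big|\tilde r[m]-r[m]\omega^m\big|\le|\tilde g[m]|+|g[m]|+\big|\tilde s[m]-s[m]\omega^m\big|<3\varepsilon M .$$
In such a stage, the bin of $m$ is heavy if $r[m]\ge(1-2\eta)M$, and is not heavy if $|r[m]|\le(1-2\eta-6\varepsilon)M$. Outside $\mathcal E_3$, every position has more than $d/2$ such stages, and they decide the vote. This proves (a).

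In the planted model, every $\tau\in\mathcal T$ is a match. By Lemma 5 in the Appendix, except with probability at most $12/N$, all other positions satisfy
$$|r[m]|\le3\sqrt{8M\ln N}\le\varepsilon M\le(1-2\eta-6\varepsilon)M$$
for large $N$. These positions are not matches, and by (a) they are not reported. This proves (b). ∎

The term $O(1/\log N)$ comes only from $\mathcal E_4$, which was used only to exclude a declared failure. The probability of returning a list that violates (a), or (b) in the planted model, is $O(1/P)$.

## VI. Sample and Computational Complexity

The following counts hold for every input and every outcome of the coins. They complete the proof of Theorem 1.

### A. Sample Complexity

Each stage uses at most $2P$ samples of each transform. Since $d$ is constant, each sketch has size
$$O(dP)=O(N^{1-\mu}\log N).$$

### B. Computational Complexity

1. Folding $\vec y$ costs $O(M+P)$ operations per stage.
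2. A DFT of any length $p$ can be computed in $O(p\log p)$ operations [14]. The transforms, products and threshold tests therefore cost $O(P\log P)=O(N^{1-\mu}\log^2N)$ per stage.
3. The vote visits at most $H$ bins, each containing at most $\lceil N/P\rceil=O(M/\log N)$ positions. Each position needs $d$ table look-ups, for a total of $O(N^{\mu+\lambda}\log N)$.

The sum is
$$O\big(\max\{N^{1-\mu}\log^2N,\ N^{\mu+\lambda}\log N\}\big),$$
which is sub-linear because $\mu>0$ and $\mu+\lambda<1$.

## Appendix: Correlation at Non-matching Positions

**Lemma 5.** *In the planted model, with probability at least $1-12/N$, every position $m\notin\mathcal T$ satisfies $|r[m]|\le3\sqrt{8M\ln N}$.*

*Proof.* The window of $m$ meets at most two of the disjoint planted windows. So $r[m]$ splits into at most three parts, one from the background and one from each of these windows. The background part is a sum of at most $M$ independent uniform signs.

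With $h=m-\tau\ne0$, the part from the window of $\tau$ is
$$\sum_{j:\ 0\le j<M,\ 0\le j+h<M}b_\tau[j+h]\,y[j+h]\,y[j].$$
List the terms by increasing $j$. Each contains the symbol $y[\max\{j,j+h\}]$, which occurs in no earlier term. These terms are therefore also independent uniform signs.

Apply (2) with $\sigma^2=M$ to each part, and take a union bound over at most $3N$ parts. ∎
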